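# Positive Linear Programming Extensions with Exact Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give parallel approximation schemes for packing and covering programs that carry additional constraints, of arbitrary sign, which must hold exactly. If the additional constraints have a property that we call κ-exchange, then Õ(κ/ε²) capped Lagrangian subproblems suffice to satisfy them exactly and the other rows within 1±ε, or to establish infeasibility. This yields an NC scheme when the exact constraints form any number of variable-disjoint groups of polylogarithmically many rows, the variables lie in [0,1], and the input numbers have polylogarithmic length. It also yields a randomized scheme with polylogarithmically many rounds of rank queries for the base polytope of any matroid, and an NC scheme for the spanning tree polytope.

## 1 Introduction

An approximation algorithm that rounds a linear program can run in parallel only if the linear program can be solved in parallel. General linear programming is P-complete [5], even approximately [18]. Luby and Nisan [13] showed that positive linear programs (PLP), that is, pure packing or pure covering programs, have an NC approximation scheme.

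Efraimidis and Spirakis [6] introduced extended positive linear programs (ePLP), which add equalities, covering rows and negative coefficients to a packing program. Their Theorem 1 says that a single added equality or covering row makes approximation P-hard. Their Theorem 2 gives a relaxed decision procedure, the Lagrangian Search Method, at the price of violating certain constraints by a small constant factor.

Young [19] later solved all mixed packing and covering programs within 1±ε in parallel time Õ(ε⁻⁴), where Õ hides polylogarithmic factors. Mahoney et al. [14] reduced this to Õ(ε⁻³). For pure programs, Diakonikolas and Kornowski [4] recently obtained a dependence of 1/ε.

These algorithms need non-negative coefficients, and they satisfy equalities only approximately. This is harmless for an assignment equation, which can be repaired by scaling. It is a real loss for the balance equations of a Markov chain, where an approximate solution may be far from every exact one.

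Lagrangian decomposition does keep the solution inside a prescribed polytope [8, 12, 15]. However, its number of rounds grows with the width or with the number of blocks, and either may be polynomial in the input size. Polylogarithmic bounds are known for special structures, such as flows on short paths [3, 10] and the Held–Karp relaxation [11]. One can also list the vertices of every block and apply [19], but a block with k rows and n variables may have n^{Ω(k)} vertices.

We strengthen Theorem 2 of [6], and its successors, so that a whole subsystem of constraints is not violated at all (Figure 1). The number of rounds depends on one combinatorial parameter of that subsystem, and only logarithmically on the width and the number of blocks.

| Constraints | Given program | Returned point |
|---|---|---|
| packing, P ≥ 0 | Px ≤ 1 | Px ≤ 1+ε |
| covering, C ≥ 0 | Cx ≥ 1 | Cx ≥ 1−ε |
| exact, arbitrary signs | x ∈ Z | x ∈ Z |

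**Fig. 1.** An ePLP with exact constraints. An equality with non-negative coefficients that need not hold exactly is written as one packing and one covering row.

Several ingredients come from earlier work. Increments proportional to current values, and the retirement of covering rows, are from [13, 19]. The closest idea is that of Awerbuch, Khandekar and Rao [3], who limit each step of a flow by multiplicatively growing capacities and pay for the number of edges on a path. The outer loop is the standard multiplicative weights method [2, 15]. What we add is an exchange property that takes the place of path length, a width reduction based on it (Lemma 1), and a parallel solution of the resulting subproblem for matroids.

## 2 Extended PLP with Exact Constraints

Let Z ⊆ [0,1]ⁿ be a polytope and let 0 < ε ≤ 1/2. The *relaxed decision problem* asks either for a point as in the last column of Figure 1, or for a correct report that the given program is infeasible.

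Let A consist of the m ≥ 1 rows of P and C, and write A_i for row i. Let U ≥ 1 bound the entries of A. We fix

$$\Lambda=\lceil\log_2(80\,mnU/\varepsilon)\rceil,\qquad Q=2^{\Lambda},\qquad W=16\Lambda,\qquad \delta=\frac{\varepsilon}{16W}.$$

Our method forbids certain coordinates to grow in certain rounds. The following property says that if each coordinate is rarely blocked, then on average one can still travel most of the way between any two points of Z.

**Definition 1.** Let κ be a positive integer. Z has the *κ-exchange property* if the following holds for all a, z ∈ Z and all positive integers R and T ≥ κR. If S₁,…,S_T ⊆ {1,…,n} and every index lies in at most R of these sets, then there are z¹,…,z^T ∈ Z with

$$z^t_j\le a_j\quad(j\in S_t),\qquad\qquad \frac1T\sum_t z^t=\Big(1-\frac{\kappa R}{T}\Big)z+\frac{\kappa R}{T}\,a .$$

Our subproblem is to minimize a linear function over Z with upper bounds, or caps, on the variables. A weak solution is enough.

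**Definition 2.** A *capped oracle* receives a cost vector c, a point a ∈ Z and caps u with u_j ≥ max(a_j, 1/Q). It returns a point x ∈ Z with x ≤ 20u such that

$$c\cdot x\le c\cdot z+\delta\,|c|\cdot(x+z)+\|c\|_\infty/Q^2\tag{1}$$

for every z ∈ Z that satisfies z_j ≤ a_j at all indices j with x_j ≥ u_j. Here |c| is taken entrywise.

An exact minimizer x of c·x over Z ∩ {x ≤ u} qualifies, with no error terms. Indeed, for each such z a short step from x towards z respects the caps.

**Theorem 1.** *Suppose that Z has the κ-exchange property, and that κ and one point of Z are given. Then the relaxed decision problem can be solved with O(κΛ⁶/ε²) calls to a capped oracle. Each call is accompanied by O(1) vector operations and multiplications of a vector by A or Aᵀ.*

Theorem 1 counts oracle calls. In two cases we also construct the oracle in parallel.

**Theorem 2.** *Let Z = {x ∈ [0,1]ⁿ : b⁻ ≤ Ex ≤ b⁺}, where E has arbitrary signs. Suppose that the rows of E fall into groups of at most k rows, and that different groups share no variable. Suppose that E, b⁻, b⁺ have ℓ-bit integer entries and A has ℓ-bit rational entries. For inputs of size N, the relaxed decision problem can be solved deterministically in parallel time (kℓ log(N/ε))^{O(1)}/ε² on (N/ε)^{O(1)} processors.*

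There is no restriction on the number of groups, on the number of variables in a group, or on how P and C link the groups.

**Theorem 3.** *Let Z be the base polytope of a matroid given by a rank oracle. Whatever the magnitudes of the entries of A, the relaxed decision problem can be solved by a randomized algorithm in O(log¹⁰(mn/ε)/ε³) rounds, each with (mn/ε)^{O(1)} parallel rank queries and an NC computation. A returned point is always valid, and a feasible program is rejected with probability at most 1/3. For the spanning tree polytope there is a deterministic algorithm with parallel time (log(N/ε))^{O(1)}/ε³ on (N/ε)^{O(1)} processors.*

Some tolerance on the rows of A is necessary unless P = NC, by Theorem 1 of [6]. So is some restriction on Z. The standard reduction from the Circuit Value Problem produces a system on variables in [0,1] with coefficients 0 and ±1. After padding with idle variables, it is a single group of at most N^γ rows. Hence the problem of Theorem 2 is P-hard for k = N^γ, for every fixed γ > 0.

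## 3 The Capped Lagrangian Method

An unrestricted Lagrangian step may overload a row by a polynomial factor, which is why width-dependent methods are slow. We show how to obtain a good Lagrangian value with load at most W.

Put σ_i = 1 for packing rows and σ_i = −1 for covering rows. Define

$$g_i(x)=\begin{cases}A_ix-1&\text{for packing rows,}\\ 1-\min(A_ix,W)&\text{for covering rows.}\end{cases}$$

For multipliers p ≥ 0 with Σp_i ≤ 1, let G(x) = Σ p_i g_i(x). This function is convex.

A *phase* receives p and an *anchor*, which is a point a ∈ Z with Pa ≤ W. It uses the parameters

$$\eta=\frac1{60\Lambda},\qquad R=60\Lambda^2,\qquad T=\kappa RW,\qquad \theta=\frac1{4T},\qquad \rho=\frac{\kappa R}{T}=\frac1W .$$

1. Set aside the covering rows with A_i a ≥ 2W. For each remaining row put y¹_i = 1/Q. Put u¹_j = a_j + 1/Q for all j.
2. For t = 1,…,T:
   - Give each remaining row the price π^t_i = max(p_i + σ_i y^t_i, 0). The row is *live* if its price is positive.
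   - Call the oracle with cost c^t = Σ_i σ_i π^t_i A_i, the point a and the caps u^t. Let x^t be its answer and let S_t = {j : x^t_j ≥ u^t_j}.
   - Put w^t_i = A_i x^t for live rows and w^t_i = 0 for the others. Put y^{t+1}_i = y^t_i(1 + θw^t_i).
   - Obtain u^{t+1} by multiplying the caps in S_t by 1+η.
3. Return x = (a + x̄)/2, where x̄ is the average of x¹,…,x^T.

The numbers y^t_i never decrease. So packing rows are always live, and a covering row that is live at time t was live at all earlier times.

**Lemma 1.** *If the given program is feasible and Z has the κ-exchange property, a phase returns a point x ∈ Z with*

$$Px\le \tfrac34W\qquad\text{and}\qquad G(x)\le\frac{1+\rho}{2}\,G(a)+\frac{\varepsilon}{16}.$$

*Proof.* The point x lies in Z by convexity. Sums over i range over the rows that were not set aside. Write ŷ_i = y_i^{T+1} and Y = Σŷ_i, and let w̄_i be the average of w^t_i over t.

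*Comparison points.* A cap that has been raised R times is at least (1+η)^R/Q > 2^{ηR}/Q = 1, so it is never reached again. Hence every index lies in at most R of the sets S_t.

Apply Definition 1 to a, a feasible point z and these sets, and let z¹,…,z^T be the resulting points. Put

$$\omega_i=1-\rho+\rho\min(A_ia,W)\in[0,2].$$

The average of A_i z^t over t is at most ω_i for a packing row, and at least ω_i for a covering row. Also σ_i(ω_i − 1) = ρg_i(a).

*The main inequality.* We have |c^t| ≤ Σπ^t_i A_i and ‖c^t‖_∞ ≤ Q(1+Y). So (1), applied to z^t, gives

$$\sum_i(\sigma_i-\delta)\,\pi_i^tA_ix^t\;\le\;\sum_i(\sigma_i+\delta)\,\pi_i^tA_iz^t+\frac{1+Y}{Q}.\tag{2}$$

We average (2) over t. On the left we use π^t_i A_i x^t = (p_i + σ_i y^t_i)w^t_i. The update rule gives (1/T)Σ_t y^t_i w^t_i = 4(ŷ_i − 1/Q). So the average of the left side is at least

$$\sum_i(\sigma_i-\delta)p_i\bar w_i+4(1-\delta)(Y-m/Q).$$

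On the right, every A_i z^t is non-negative. A packing row has π^t_i ≤ p_i + ŷ_i. A covering row has π^t_i ≥ max(p_i − ŷ_i, 0), and its factor σ_i + δ is negative. In both cases the average contribution of row i is at most

$$(\sigma_i+\delta)(p_i+\sigma_i\hat y_i)\,\omega_i\le\sigma_ip_i\omega_i+2\delta p_i+2(1+\delta)\hat y_i .$$

Since 4(1−δ) − 2(1+δ) − 1/Q ≥ 1 and (4m+1)/Q ≤ ε/16, we obtain

$$\sum_i(\sigma_i-\delta)p_i\bar w_i+Y\;\le\;\sum_i\sigma_ip_i\omega_i+2\delta+\frac{\varepsilon}{16}.\tag{3}$$

*The loads.* The trivial bound w̄_i ≤ nU and (3) give Y ≤ 2nU + 3 ≤ Q. Therefore, for each i,

$$\prod_{t=1}^T(1+\theta w^t_i)=Q\hat y_i\le 2^{2\Lambda}.\tag{4}$$

We claim that θw^t_i ≤ 1 for all t. Assume this for the times s < t. Since 1+v ≥ 2^v for v ∈ [0,1], inequality (4) gives θΣ_{s<t} w^s_i ≤ 2Λ.

If row i is not live at time t, then w^t_i = 0. Otherwise w^s_i = A_i x^s for all s < t. A cap grows at time s by at most ηx^s_j, so u^t ≤ u¹ + ηΣ_{s<t}x^s. Moreover A_i u¹ ≤ 2W+1 and θ(2W+1) ≤ 1/R ≤ η. Hence

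$$\theta w_i^t\le20\,\theta A_iu^t\le20(\eta+2\eta\Lambda)\le1,$$

which proves the claim.

Applying (4) once more gives w̄_i ≤ 2Λ/(θT) = W/2. For packing rows w̄_i = A_i x̄, so Px ≤ 3W/4.

*The Lagrangian value.* Write G = G′ + G″, where G″ collects the rows that were set aside. A remaining covering row has min(A_i x̄, W) ≥ w̄_i. Thus (3) yields

$$G'(\bar x)\le\sum_i\sigma_ip_i(\bar w_i-1)\le\rho\,G'(a)+\frac{\delta W}{2}+2\delta+\frac{\varepsilon}{16}\le\rho\,G'(a)+\frac{\varepsilon}{8}.$$

By convexity, G′(x) ≤ ((1+ρ)/2)G′(a) + ε/16.

A row that was set aside has A_i x ≥ W, so G″(x) = G″(a) ≤ 0. This is at most ((1+ρ)/2)G″(a). Adding the two bounds completes the proof. ∎

A phase has only O(κΛ³) steps. Blocking costs a fraction of the anchor's own error G(a), so repeated phases reduce the error geometrically.

## 4 Deciding and Searching

*Proof of Theorem 1.* Assume first that the program is feasible.

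*An anchor.* Start from the given point a ∈ Z, whose largest packing load λ is at most nU. While λ > W, run a phase with p = 0, with no covering rows, and with the packing rows multiplied by W/λ, and replace a by the result. The scaled program is still feasible, so each phase multiplies λ by at most 3/4. After O(Λ) phases we have an anchor.

*A response to given multipliers.* Let p be a probability vector. Every anchor has G(a) ≤ W. As long as G(a) > ε/2, Lemma 1 produces a new anchor with value at most (3/4)G(a) + ε/16 ≤ (7/8)G(a). So O(Λ) phases produce a point

$$x\in Z\quad\text{with}\quad Px\le W\quad\text{and}\quad \sum_ip_ig_i(x)\le\varepsilon/2.\tag{5}$$

*The outer loop.* Give every row weight 1, and repeat the following J = ⌈8Λ/(δε)⌉ times. Take p proportional to the weights, compute a point x as in (5), and multiply the weight of row i by 1 + δg_i(x). Return the average x* of the J points. It lies in Z.

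Fix a row i, and let v = min(A_i x, W) in a given iteration. Then g_i(x) = σ_i(v−1), so |δg_i(x)| ≤ 1/2 and g_i(x)² ≤ Wv+1. Let v̄ be the average of v over the iterations.

By (5), the final total weight is at most m·exp(δJε/2). Compare it with the weight of row i, using ln(1+s) ≥ s − s² for |s| ≤ 1/2. This gives

$$\sigma_i(\bar v-1)\le\frac\varepsilon2+\frac{\ln m}{\delta J}+\delta(W\bar v+1)\le\frac{5\varepsilon}{8}+\frac{\varepsilon}{16}(\bar v+1).$$

For a packing row it follows that A_i x* = v̄ ≤ 1+ε. For a covering row it follows that A_i x* ≥ v̄ ≥ 1−ε.

There are O(Λ²/ε²) iterations, each with O(Λ) phases of O(κΛ³) calls. On an arbitrary input, we cut off every loop at the bound just proved and test the final point. If a loop or the test fails, the program is infeasible. ∎

A non-negative objective function is handled by search, as in [6]. An estimate of the optimum turns the objective into one more packing or covering row, and leaves Z unchanged. Given positive lower and upper bounds on the optimum, a geometric grid of estimates with ratio 1+ε can be tested in parallel.

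## 5 Applications

Both oracles below round their cost vectors, and their answers have polynomial length independently of earlier calls. All other numbers arise from the answers by averaging, normalization and one multiplicative update per step. They therefore have polynomial length, and each step of exact arithmetic is in NC.

### 5.1 Groups of constraints with arbitrary signs

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector d of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of d [17].

**Lemma 2.** *Let Z = {x ∈ [0,1]ⁿ : b⁻ ≤ Ex ≤ b⁺}. If every elementary vector of the subspace {(x,s) : Ex = s} has at most κ nonzero entries, then Z has the κ-exchange property.*

*Proof.* Write (a−z, E(a−z)) as a sum of elementary vectors e with agreeing signs. Adding any subfamily of them to (z, Ez) leaves each coordinate between its values in (z, Ez) and (a, Ea). The x-part of the result therefore lies in Z.

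The support of each e meets S_t for at most κR values of t. Extend these values to a set I_e of exactly κR times. Let z^t be z plus the x-parts of all e with t ∈ I_e.

If j ∈ S_t, every e that involves j has been added, so z^t_j = a_j. Every e is added exactly κR times, which gives the required average. ∎

*Proof of Theorem 2.* The groups can be found in NC as connected components. An elementary vector lies within one group. Its support is a minimal dependent set of columns in a matrix with at most k rows. So Lemma 2 applies with κ = k+1. Also Λ = O(ℓ + log(N/ε)).

For the oracle, round each entry of c to a multiple of ‖c‖_∞/(nQ²), obtaining ĉ. (If c = 0, return a.) Round each cap up to a multiple of 1/Q, obtaining û ≤ 2u. An exact minimizer of ĉ·x over Z ∩ {x ≤ û} satisfies Definition 2, since the rounding of c costs at most ‖c‖_∞/Q². This minimization splits over the groups, and it is trivial for variables that belong to no group.

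Fix a group with matrix E′, and scale ĉ to have integer entries of O(Λ) bits. Consider the polytope

$$K=\{(E'x,\ \hat c\cdot x):0\le x_j\le\min(\hat u_j,1)\},$$

where x ranges over the variables of the group. It lies in dimension at most k+1. A linear function is optimized over K by setting each x_j, in parallel, to one of its two bounds. The resulting point of K has encoding length at most some ν = (kℓΛ)^{O(1)}.

We use the equivalence of optimization and separation [9, Theorem 6.4.9]: for a rational polytope with vertices of encoding length at most ν, either problem reduces to the other in time polynomial in the dimension, in ν and in the length of the query. Thus we can separate over K. We can then minimize the last coordinate over the points of K that obey the bounds b⁻ and b⁺ of the group. This takes (kℓΛ)^{O(1)} sequential steps and optimizations over K.

The same run is also a valid run on the convex hull of the points returned by those optimizations, so the minimizer lies in that hull. A linear program of size (kℓΛ)^{O(1)} expresses it as a convex combination of those points. The same combination of their preimages is the required x.

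With û = 1 and ĉ = 0, this procedure finds a first point of Z or shows that Z is empty. Theorem 1 now applies. ∎

As an example, take any number of Markov decision processes with d states each, coupled by any number of resource limits and service requirements. The variables are the long-run frequencies of the state–action pairs. Each process contributes one group, consisting of d balance equations and one normalization. If d and the bit length of the data are polylogarithmic, Theorem 2 gives an NC scheme whose output is exactly stationary.

### 5.2 Matroid bases and spanning trees

Let Z be the base polytope of a matroid with ground set V = {1,…,n} and rank function r. We write x(D) for Σ_{j∈D} x_j. Every x ∈ Z satisfies x(D) ≤ r(D) and x(V) = r(V). The next lemma is a fractional relative of the exchange theorem of Greene and Magnanti [7].

**Lemma 3.** *Z has the 1-exchange property.*

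*Proof.* By taking convex combinations, we may assume that a and z are the indicator vectors of bases B and B′. Let Z_t be the convex hull of the bases contained in B ∪ (B′∖S_t). Its points are at most a on S_t. We must show that (T−R)z + Ra lies in Z₁ + … + Z_T.

Fix weights c. For D ⊆ B′, let f(D) be the largest weight of a base contained in B ∪ D. By the separation theorem, it suffices to prove

$$\sum_tf(B'\setminus S_t)\ge(T-R)\,c(B')+R\,c(B).\tag{6}$$

Adding a constant to all weights, we may assume c ≥ 0. The greedy algorithm gives f(D) = ∫₀^∞ r({j ∈ B∪D : c_j > s}) ds, so f is monotone and submodular.

Let d_j ≥ 0 be the increments of f when the elements of B′ are added in a fixed order. Then f(D) ≥ f(∅) + d(D), with equality for D = B′. Each element of B′ lies in at least T−R of the sets B′∖S_t. So the left side of (6) is at least Tf(∅) + (T−R)(f(B′) − f(∅)). Since f(∅) = c(B) and f(B′) ≥ c(B′), (6) follows. ∎

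For the oracle we use a randomized greedy algorithm. Give each element j an integer *level* h_j and an independent exponential arrival time of rate 2^{−h_j}. Build a base greedily in the order of arrival. Let φ(h) ∈ Z be the expected indicator vector of this base.

**Lemma 4.** *The map φ has the following properties.*

- *(a) Adding the same number to all levels does not change φ.*
- *(b) Raising the levels of elements other than j does not decrease φ_j.*
- *(c) Raising h_j by one multiplies φ_j by at least 1/2.*
- *(d) If D ⊆ D′, and h_j ≥ h_i + 6Λ for all i ∈ D and j ∉ D′, then φ(D′) ≥ r(D) − Q⁻³.*

*The same holds for the edge probabilities of a random spanning tree, drawn with probability proportional to the product of its edge weights 2^{−h_j}.*

*Proof.* Property (a) is clear. Let τ ∈ [0,∞] be the time at which the other elements first span j. Then φ_j is the expectation of 1 − exp(−2^{−h_j}τ), which gives (b) and (c).

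For (d), with probability at least 1 − n²Q⁻⁶ all of D arrives before every element outside D′. The base then contains at least r(D) elements of D′. So φ(D′) ≥ r(D) − n³Q⁻⁶ ≥ r(D) − Q⁻³.

For spanning trees, Kirchhoff's formula gives φ_j = 2^{−h_j}/(2^{−h_j} + χ), where χ is the effective conductance between the ends of j in the rest of the graph. By Rayleigh's law, χ is non-decreasing in the other weights [16]. This gives (a), (b) and (c).

Suppose that a tree has fewer than r(D) edges in D′. Then these edges fail to span some i ∈ D, and the fundamental cycle of i contains an edge j ∉ D′. Exchanging j for i multiplies the weight by at least Q⁶, and each tree arises from at most n² such exchanges. So these trees have total probability at most n²Q⁻⁶, and (d) follows as before. ∎

The oracle repeatedly raises the levels of overloaded elements. This rule, and the search for a gap between levels, follow the proportional allocation algorithm for bipartite matching [1].

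**Lemma 5.** *A capped oracle can be implemented with O(Λ⁴/ε) successive estimates of φ, provided that each estimate lies in Z and has error at most Q⁻⁴ in every coordinate.*

*Proof.* If c = 0, return a. Otherwise normalize so that ‖c‖_∞ = 1. Replace the entries of absolute value below Q⁻⁴ by zero, and round the other absolute values down to powers of 1+δ. The resulting vector ĉ satisfies |c_j − ĉ_j| ≤ δ|c_j| + Q⁻⁴. It takes H = O(Λ/δ) values v₁ < … < v_H.

Let V_b = {j : ĉ_j ≤ v_b} and Δ = 6Λ(2Λ+1). An element of cost v_b starts at level bΔ. In each of HΔ+1 = O(Λ⁴/ε) rounds, estimate φ, and raise by one the level of every j whose estimate exceeds 8u_j. Return an estimate x of the final φ.

Since Q⁻⁴ ≤ u_j, properties (a)–(c) give two facts about a round.

- If j is raised, then φ_j does not increase, and it ends above 3u_j.
- If j is not raised, then φ_j does not decrease. It at most doubles, so it ends at most 18u_j.

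Let S′ be the set of elements that were ever raised. At the end, φ_j ≥ 3u_j on S′, and hence x_j ≥ u_j on S′. Also φ_j ≤ 18u_j for every j that was left alone in at least one round.

Take any z ∈ Z with z ≤ a on S′, and fix b. For the final levels put

$$F_s=\{j\in V_b:h_j>b\Delta+6\Lambda s\}\subseteq S'.$$

We have u(F₀) ≤ φ(F₀) ≤ n < Q, and every nonempty set has total cap at least 1/Q. So some s ∈ {0,…,2Λ} satisfies u(F_s) ≤ 2u(F_{s+1}).

Elements outside V_b have level at least (b+1)Δ. Hence (d) applies to D = V_b∖F_s and D′ = V_b∖F_{s+1}. Using r(D) ≥ z(D) ≥ z(V_b) − u(F_s), we get

$$\varphi(V_b)\ge r(D)-Q^{-3}+3u(F_{s+1})\ge z(V_b)+u(F_{s+1})-Q^{-3}.\tag{7}$$

First take b = H and z = a. Since φ(V) = a(V), inequality (7) forces F_{s+1} to be empty. So no level exceeds (H+1)Δ, and every element was left alone in some round. This proves x ≤ 20u.

For general z, summation by parts and (7) give

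$$\hat c\cdot(\varphi-z)=\sum_{b<H}(v_{b+1}-v_b)\big(z(V_b)-\varphi(V_b)\big)\le2Q^{-3}.$$

Replacing φ by x and ĉ by c adds at most 2nQ⁻⁴ + δ|c|·(x+z). This proves (1). ∎

*Proof of Theorem 3.* We first make U polynomial. Delete the loops, and let μ_j be the maximum of n and the packing coefficients of j. Call j *cheap* if μ_j = n, and *tiny* if μ_j > n³/ε.

In a feasible point, the elements that are not cheap have total value below 1. So the cheap elements span V, or else we may reject. For each j, fix a base B_j that consists of j and cheap elements.

Now modify the program as follows.

- Remove each tiny j from the matroid, and let it range freely over [0, 1/μ_j]. After rescaling, such a variable is one of two parallel elements in a new component of the matroid. Graphic matroids remain graphic.
- Delete every covering row that has an original coefficient C_{ij} ≥ n²μ_j/ε.
- Raise the packing bounds to 1+ε.

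All coefficients are now at most n⁵/ε².

Feasibility is preserved. Write a feasible point as a convex combination of bases, and replace the tiny elements in each base by cheap ones. Keep the old tiny values as the free variables. The mass replaced is at most ε/n², so each packing load rises by at most ε, and no coverage is lost.

Conversely, let x′ be a relaxed solution of the modified program, in the original units. Let x″ be its part on the non-tiny elements of V. Put γ_j = ε/(n²μ_j), adding x′_j if j is tiny. Then γ = Σγ_j ≤ 2ε/n². The point

$$x=(1-\gamma)x''+\sum_j\gamma_j\mathbf 1_{B_j}$$

lies in the original base polytope and satisfies the deleted rows. It also satisfies x ≥ (1−γ)x′ and Px ≤ Px′ + 3ε. All errors are O(ε), so it suffices to divide ε by a constant at the start.

We now have Q = (mn/ε)^{O(1)}. Theorem 1 and Lemmas 3 and 5 solve the problem with O(Λ¹⁰/ε³) successive estimates of φ.

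A greedy base for a given order is found by querying the ranks of all prefixes in one round. Arrival times drawn to polynomially many bits change its distribution negligibly. By Hoeffding's inequality, averages of Q^{O(1)} independent greedy bases make all estimates accurate with probability at least 2/3. These averages always lie in Z, and the final point is tested, so a returned point is always valid.

For spanning trees, each φ_j is a ratio of determinants and is computed exactly in NC. ∎

In particular, the linear relaxations of degree-bounded and crossing spanning tree problems have NC approximation schemes. Any number of weighted upper and lower bounds are met within 1±ε, and the output lies exactly in the spanning tree polytope.
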